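\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{remark}{\bfseries Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\title{The Worst-Case Input Cost of Merging\\ Sign Controllable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two strongly sign controllable networks can be joined by one bridge edge without any new input. This paper determines how far this merging rule can be improved, for undirected networks with negative self-loops in which each input drives one node and may be relocated. We first show that $b$ bridge edges between two networks never cost more than $b-\lceil\sqrt b\,\rceil$ additional inputs, and that a graph of maximum degree three attains this cost for every $b\ge1$. This is a sharp edge-cut inequality for the zero forcing number. Next, for any number of components, we give a min--max formula for the worst-case cost. We also find the worst-case number of free bridges, up to an absolute constant factor, when the input numbers of the components are prescribed. Finally, we show that sign controllability itself obeys a different law. For two networks its worst-case cost is exactly $b-1$, even for Laplacian dynamics with positive weights, so the one-bridge rule cannot be improved at all.
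\end{abstract}

\section{Introduction}
A network is \textit{sign controllable} (SC) if it is controllable for all weights with prescribed signs \cite{tsatsomeros}. Park, Kwon, Bae, Kim, Moore, and Ahn \cite{park22} call a network \textit{strongly sign controllable} (SSC) if it satisfies a sufficient graph condition from \cite{tsatsomeros}. For undirected networks with self-loops, this condition says that the controlled nodes form a zero forcing set, which also characterizes strong structural controllability \cite{monshizadeh}. The approach of \cite{park22} and its sequel \cite{park24} is to assemble a large network from components joined by \textit{bridge edges}. It rests on the rule that two SSC components joined by a single bridge, wherever it is placed, form an SSC network \cite[Corollary 1]{park22}.

The networks in \cite{park22,park24} may have many bridges between two components, so it is natural to ask what $b$ bridges cost. One edge changes the zero forcing number by at most one \cite{edholm}. Together with the one-bridge rule, this bounds the cost by $b-1$ inputs, which is the best general bound known to us. A related inequality for vertex cuts charges one input per cut vertex \cite[Proposition 3.7]{cameron}. Mousavi, Haeri, and Mesbahi \cite{mousavi21} determine how many edges can be added between controllable networks when the designer chooses the edges. Here the bridges are given, and the designer chooses only the inputs.

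\subsection{Research Flow}
We describe an SSC input set by giving each node a time interval. This description is due to \cite{mousavi21}, and closely related ones appear in \cite{hogben,cameron}. Time can be run backwards, which is the reversal theorem of \cite{barioli}. A bridge is free if the intervals of its ends overlap, and the theorem of Erd\H{o}s and Szekeres \cite{erdos} then provides $\lceil\sqrt b\,\rceil$ free bridges.

The main task is to show that no other input set does better. An optimal input set of the merged graph may ignore the components and use the bridges to its advantage. We construct components in which every economical input set, even one that is only SC, must meet the bridges in a prescribed order or in its reverse. For sign controllability, we then add a one-way valve that excludes the reverse order.

\subsection{Contributions}
Suppose that $m$ components are joined by $b$ bridges in a connected pattern, and that component $i$ has $d_i$ bridges to $\delta_i$ other components. The \textit{cost} is the minimum number of inputs of the merged graph minus the sum of the minima of the components. We prove the following.
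\begin{itemize}
\item For strong sign controllability, the worst-case cost is given by a min--max formula. It is $b-\lceil\sqrt b\,\rceil$ for two components, and it is additive over adjacent pairs when the components are arranged in a tree (\textit{Theorem~\ref{thm_exact}}).
\item If component $i$ needs $w_i$ inputs on its own, this worst-case cost is $b-\Theta\big(\sum_i(\sqrt{d_i}+d_i/w_i)\big)$, with absolute constants (\textit{Theorem~\ref{thm_tradeoff}}).
\item For sign controllability with negative self-loops, the worst-case cost is $b-\Theta\big(\sum_i\sqrt{\delta_i}\big)$. It is exactly $b-(m-1)$ when the components are arranged in a tree (\textit{Theorem~\ref{thm_sc}}).
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec_pre} formulates the problem, and Section~\ref{sec_merge} gives the merging process. Sections~\ref{sec_ssc} and~\ref{sec_sc} determine the worst-case costs for the two notions of controllability. Sections~\ref{sec_ex} and~\ref{sec_conc} contain examples and conclusions.

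\section{Preliminaries and Problem Formulations}\label{sec_pre}
Let $G=(V,E)$ be a finite simple graph with a sign $\eta(uv)\in\{\pm1\}$ on each edge. We consider
\begin{align}
\dot x=Lx+B_Su,
\end{align}
where the columns of $B_S$ are the unit vectors of the nodes in an \textit{input set} $S\subseteq V$. Let $Q(G)$ be the set of real matrices with negative diagonal in which $L_{uv}$ has sign $\eta(uv)$ for $uv\in E$, and all other off-diagonal entries vanish. Diffusive coupling with weights $a_{uv}=a_{vu}>0$ corresponds to $(Lx)_u=-\sum_{v\sim u}a_{uv}(x_u-x_v)$. We call such an $L$ a \textit{positive Laplacian}.

\begin{definition}
(SC and SSC sets) The set $S$ is SC if $(L,B_S)$ is controllable for all $L\in Q(G)$. It is SSC if every nonempty $\alpha\subseteq V\setminus S$ has a dedicated node, that is, a node of $V\setminus\alpha$ with exactly one neighbor in $\alpha$. The minimum sizes of an SC set and an SSC set are $\zeta(G)$ and $Z(G)$, respectively.
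\end{definition}

Thus $Z(G)$ is the zero forcing number. A vector $x\in\R^V$ is \textit{balanced at} $u$ if the numbers $\eta(uv)x_v$, $v\sim u$, are all zero or include both a positive and a negative number. An \textit{obstruction} for $S$ is a nonzero vector that vanishes on $S$ and is balanced at every node where it vanishes. Conditions of this kind are standard for sign patterns \cite{brualdi,goldberg,mousavi19}. We prove the version that we need.

\begin{lemma}\label{lem_obs}
The set $S$ is SC if and only if it has no obstruction. The same criterion holds if $L$ ranges only over the symmetric matrices in $Q(G)$ or, when all edges are positive, only over the positive Laplacians.
\end{lemma}
\begin{proof}
For the \textit{if} part, let $(L,B_S)$ be uncontrollable. Then $L$ has a complex left eigenvector $z$ vanishing on $S$. Multiply $z$ by a scalar so that $x=\operatorname{Re}z$ has the same support as $z$. If $x_u=0$, then $\sum_{v\sim u}x_vL_{vu}=0$. Hence $x$ is an obstruction.

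For the \textit{only if} part, let $x$ be an obstruction. For each $u$ with $x_u=0$, choose weights of the prescribed signs on the edges from $u$ to $\supp x$ so that $\sum_{v\sim u}L_{uv}x_v=0$. No edge is used twice, so this extends to a symmetric $L\in Q(G)$. On $\supp x$, reset $L_{uu}=\lambda-\sum_{v\sim u}L_{uv}x_v/x_u$, with $\lambda$ so negative that these entries are negative. Then $Lx=\lambda x$, and $(L,B_S)$ is uncontrollable.

Now let all edges be positive. A \textit{domain} is a maximal connected node set on which $x$ has a constant nonzero sign. An edge is \textit{crossing} if the signs of $x$ at its ends, taken in $\{-1,0,1\}$, differ. If a domain meets no crossing edge, its indicator vector vanishes on $S$ and lies in the kernel of every positive Laplacian, and we are done.

Otherwise, send a positive flow along each crossing edge, from the larger sign to the smaller. Since $x$ is balanced at its zeros, the flow can be chosen to be conserved at each of them. Let $g$ be the vector of net outflows. On each domain $D$, put $x'_D=(I-M\Delta_D)^{-1}g_D$, where $\Delta_D$ is the positive semidefinite unweighted Laplacian of $D$. Put $x'=0$ elsewhere. As $M\to\infty$, every entry of $x'_D$ tends to the mean of $g_D$, which has the sign of $D$. Fix $M$ so large that $x'$ has the signs of $x$. Give each crossing edge $uv$ its flow divided by $|x'_u-x'_v|$ as its weight, and give all other edges weight $M$. Then $Lx'=-x'$.
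\end{proof}

The support of an obstruction has no dedicated node. Hence every SSC set is SC, and $\zeta(G)\le Z(G)$. In particular, an SSC set automatically satisfies the rank and accessibility assumptions of \cite{park22}.

\begin{definition}
(Merging cost) A pattern is a connected loopless multigraph $H$ on $\{1,\dots,m\}$, $m\ge2$. An $H$-merging of disjoint graphs $G_1,\dots,G_m$ is a graph $G$ obtained by adding one bridge between $G_i$ and $G_j$ for each edge $ij$ of $H$. The ends of the bridges are called ports. We put
\begin{align*}
P_Z(H)&=\max\Big(Z(G)-\sum\nolimits_iZ(G_i)\Big),\\
P_\zeta(H)&=\max\Big(\zeta(G)-\sum\nolimits_i\zeta(G_i)\Big),
\end{align*}
where the maxima are over all components, signs, and $H$-mergings. For positive integers $w=(w_1,\dots,w_m)$, we write $P_Z(H;w)$ for the first maximum restricted to $Z(G_i)=w_i$.
\end{definition}

Throughout, $b$ is the number of edges of $H$, and $H^\circ$ is its underlying simple graph. The degrees of $i$ in $H$ and $H^\circ$ are $d_i$ and $\delta_i$. Our upper bounds allow bridges to share ports. In our extremal constructions all ports are distinct, so they also meet the one-to-one requirement of \cite{park22}.

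\begin{definition}\label{def_mono}
(Monotone set) A port order $\pi$ of $H$ consists of a linear order $\pi_i$ of the edges at each $i$. Let $q=(q_1,\dots,q_m)$ be positive integers. A set $F\subseteq E(H)$ is $q$-monotone if there is a map $\theta:F\to\R$ with the following property: for each $i$, the edges of $F$ at $i$, listed according to $\pi_i$, split into $q_i$ consecutive, possibly empty, runs on each of which $\theta$ is strictly monotone. If all $q_i=1$, we call $F$ monotone. We put
\[
\varphi(H)=\min_\pi\,\max\{|F|:F\text{ is monotone for }\pi\}.
\]
\end{definition}

We use the Erd\H{o}s--Szekeres theorem \cite{erdos} in the following form. In a sequence of $n$ distinct reals, the lengths of a longest increasing and a longest decreasing subsequence have product at least $n$.

\section{Merging with Few Additional Inputs}\label{sec_merge}
In this section, we describe input sets by time intervals and use them to merge two graphs.

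\begin{definition}
(Schedule) Partition $V$ into directed paths of $G$, called chains. The first node of a chain is its source, and the last is its sink. Give each node numbers $-\infty\le s(v)<f(v)\le\infty$ such that $s=-\infty$ at sources, $f=\infty$ at sinks, and $f(u)=s(v)$ whenever $v$ follows $u$ on a chain. The interval of $v$ is the open interval $(s(v),f(v))$.

These data form a schedule if the intervals of $u$ and $v$ intersect for every edge $uv$ that is not on a chain. They form a weak schedule if $s(u)\le f(v)$ and $s(v)\le f(u)$ for every edge $uv$.
\end{definition}

Every schedule is a weak schedule. The next lemma is an undirected form of \cite[Theorems 2 and 3]{mousavi21}.

\begin{lemma}\label{lem_sched}
A set $S$ is SSC if and only if it is the set of sources of a schedule.
\end{lemma}
\begin{proof}
For the \textit{if} part, let $\emptyset\ne\alpha\subseteq V\setminus S$. Choose $v\in\alpha$ with $s(v)$ minimum, and let $u$ precede $v$ on its chain. The node $u$ and all its neighbors other than $v$ start before $f(u)=s(v)$, so they lie outside $\alpha$. Thus $u$ is dedicated.

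For the \textit{only if} part, start with $U=S$. At step $k=1,2,\dots$, as long as $U\ne V$, some $u\in U$ has exactly one neighbor $v\notin U$. Let $v$ follow $u$, put $f(u)=s(v)=k$, and add $v$ to $U$. No node plays the role of $u$ twice. Every neighbor of $u$ other than its successor starts before $f(u)$, so we obtain a schedule.
\end{proof}

Two operations preserve both schedules and weak schedules. To \textit{retime} is to apply a homeomorphism of $\R$ to all intervals, reversing the chains if it is decreasing. To \textit{cut} a chain edge from $u$ to $v$ is to split the chain there and set $f(u)=\infty$ and $s(v)=-\infty$. A cut adds one chain and only enlarges intervals.

Suppose that each component has a schedule. Call a bridge \textit{free} if the intervals of its ports intersect. Any other bridge becomes free if we cut the chain just before its later port. Hence the merged graph has a schedule with at most one additional chain for each bridge that is not free.

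\begin{lemma}\label{lem_merge}
Let $G$ be obtained from disjoint graphs $G'$ and $G''$ by adding $d$ bridges, and let $w=Z(G'')$. Then
\[
Z(G)\le Z(G')+w+d-\max\Big\{\lceil\sqrt d\,\rceil,\frac{d}{8w}\Big\}.
\]
\end{lemma}
\begin{proof}
Take schedules of $G'$ and $G''$ with the fewest chains. For each bridge $e$, choose times $t'_e$ and $t''_e$ in the intervals of its ports in $G'$ and $G''$, with all chosen times distinct. By the Erd\H{o}s--Szekeres theorem, the map $t''_e\mapsto t'_e$ is monotone on some $\lceil\sqrt d\,\rceil$ bridges. Extend it from these bridges to a homeomorphism, and retime $G''$. These bridges are now free, which proves the first bound.

For the second bound we may assume $d\ge16w^2$, since otherwise it follows from the first. Return to the original schedules and put $q=\lfloor d/(16w^2)\rfloor$. Choose $q-1$ dividing times, different from all interval endpoints and all $t''_e$, that split $\R$ into $q$ windows with at least $16w^2$ of the times $t''_e$ in each. A dividing time lies in the intervals of exactly $w$ nodes of $G''$. Cut the chain edges before and after all these nodes. This takes at most $2w(q-1)$ cuts and gives these nodes the interval $\R$.

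Every other node of $G''$ belongs to the window that contained its original interval, and no edge joins nodes belonging to different windows. Thus the windows can be retimed independently. The first argument now frees $4w$ bridges for each window. The net saving is at least $4wq-2w(q-1)=2w(q+1)\ge d/(8w)$.
\end{proof}

To obtain lower bounds that also hold for SC sets, we need a counterpart of \textit{Lemma~\ref{lem_sched}}. For disjoint node sets $R$ and $X\ne\emptyset$, we say that $R$ \textit{pins} $X$ if no nonzero vector supported in $X$ is balanced at all nodes of $R$. Equivalently, every real $R\times X$ matrix with the sign pattern of the edges between $R$ and $X$ has independent columns. Indeed, a kernel vector is balanced at each row, and for a balanced vector the entries can be chosen row by row to annihilate it.

\begin{lemma}\label{lem_elim}
Let $S$ be SC. There are steps $(R_k,X_k)$, $k=1,\dots,h$, such that the $X_k$ partition $V\setminus S$ and the following hold, where $U_k=S\cup X_1\cup\dots\cup X_k$:
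\begin{enumerate}
\item $R_k\subseteq U_{k-1}$, and all neighbors of $R_k$ lie in $U_k$;
\item $R_k$ pins $X_k$;
\item the bipartite graph between $R_k$ and $X_k$ is connected.
\end{enumerate}
Moreover, there is a weak schedule with source set $S$ in which each node of $X_k$ follows a node of $R_k$. The remaining nodes of $R_k$ are sinks, and $|R_k|\le|S|$.
\end{lemma}
\begin{proof}
Suppose that $U=U_{k-1}\ne V$. Among the vectors that vanish on $U$ and are balanced at all nodes of $U$, choose $x$, possibly zero, with maximal support. The set $X=V\setminus(U\cup\supp x)$ is nonempty, since $x$ is not an obstruction. Let $R$ be the set of nodes of $U$ with no neighbor in $\supp x$. If a nonzero $y$ supported in $X$ were balanced on $R$, then $x+y$ would contradict maximality. Hence $R$ pins $X$. Any connected component of the bipartite graph between $R$ and $X$ that meets $X$ can serve as $(R_k,X_k)$.

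Each node of $R_k$ has a neighbor in $X_k$ and none in a later $X_{k'}$, so the sets $R_k$ are disjoint. By 2), an $R_k\times X_k$ matrix with the given pattern has a nonzero minor of order $|X_k|$. A nonzero term of this minor matches $X_k$ into $R_k$. If $v\in X_k$ is matched to $u$, let $v$ follow $u$ and put $f(u)=s(v)=k$. By 1), this is a weak schedule. Unmatched nodes of $R_k$ are sinks. The intervals of the nodes of $R_k$ all contain $k-\frac12$, so these nodes lie on distinct chains.
\end{proof}

\section{Strongly Sign Controllable Graphs with Maximum Merging Cost}\label{sec_ssc}
In this section, we construct components for which the merging process of Section~\ref{sec_merge} is optimal.

\begin{definition}
(Wall) A wall of width $w$ has nodes $(r,c)$, with rows $1\le r\le w$ and an even number of columns $c=1,2,\dots$, numbered from left to right. Each row is a path, and $(r,c)$ is joined to $(r+1,c)$ when $r+c$ is even. A block consists of columns $2j-1$ and $2j$, a stretch consists of $2w+1$ consecutive blocks, and a zone consists of $2K+1$ consecutive disjoint stretches.

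For $K\ge w$, the wall $W(w,d,K)$ consists of zones $0,\dots,d$, one block between any two consecutive zones, and one block at each end. Its $j$th port is a node of degree two in row $1$ or row $w$ of the block between zones $j-1$ and $j$.
\end{definition}

Each block is connected, and a merging of walls along distinct ports has maximum degree at most three. The first column of a wall is SSC: take the rows as chains, and let all of them advance one column per unit of time.

A stretch is \textit{clean} in a weak schedule if it contains no source and no sink. If there are at most $K$ chains, every zone contains a clean stretch. The next proof adapts the usual separator argument for the pathwidth of a grid.

\begin{lemma}\label{lem_clean}
Consider a weak schedule of a graph that contains a wall of width $w$. Let $C$ be a clean stretch that is joined to the rest of the graph by exactly its $2w$ boundary row edges. Then the chains meet $C$ in exactly $w$ maximal segments, and all of them cross $C$ in the same direction. Moreover, there is a time $\tau$ such that each segment has a node whose interval contains $\tau$. In particular, the segments belong to distinct chains.
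\end{lemma}
\begin{proof}
Each segment uses two boundary edges, so there are at most $w$ segments. At a time $\tau$ that is not an interval endpoint, call $v$ \textit{past} if $f(v)<\tau$, \textit{future} if $s(v)>\tau$, and \textit{present} otherwise. No edge joins a past node to a future node. Each segment has at most one present node. Thus at most $w$ blocks of $C$ contain a present node, and every other block is entirely past or entirely future.

Let $t$ be the minimum, over the blocks of $C$, of the largest value of $f$ on the block. It is finite because $C$ is clean. Just before $t$ no block is entirely past, so at least $w+1$ blocks are entirely future. Their nodes satisfy $f>s\ge t$, so none of them is past at a time $\tau$ just after $t$. Hence at time $\tau$ one of these blocks is still entirely future, while some block is entirely past.

Suppose that the past block is to the left of the future block; the other case is symmetric. Every row has a present node between these blocks. Hence there are exactly $w$ segments, with one present node on each segment and one in each row of $C$. In each row, the nodes to the left of the present node are therefore past, and those to the right are future. The first node of a segment is not future, and its last node is not past. So every segment enters on the left and leaves on the right.
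\end{proof}

We give $C$ the direction $\varepsilon=1$ if it is crossed rightwards, and $\varepsilon=-1$ otherwise. Together with \textit{Lemma~\ref{lem_elim}}, the lemma shows that $\zeta=Z=w$ for $W(w,d,K)$, whatever its signs are.

\begin{lemma}\label{lem_ports}
Consider a weak schedule with $N\le K$ chains of $W(w,d,K)$, possibly with a further graph attached to its first column. Choose a clean stretch $C_j$ in each zone $j$, with direction $\varepsilon_j$ and time $\tau_j$. For $1\le j\le d$, let $2\kappa_j$ be the number of sources plus the number of sinks between $C_{j-1}$ and $C_j$. Then:
\begin{enumerate}
\item each $\kappa_j$ is an integer, and $N\ge w+\sum_j\kappa_j$;
\item if $\kappa_j<w$, then $\varepsilon_j=\varepsilon_{j-1}$ and $\varepsilon_j(\tau_j-\tau_{j-1})>0$;
\item if $\kappa_j=0$, then the closure of the interval of port $j$ lies strictly between $\tau_{j-1}$ and $\tau_j$.
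\end{enumerate}
\end{lemma}
\begin{proof}
Between $C_{j-1}$ and $C_j$, the number of sources minus the number of sinks is $w(\varepsilon_j-\varepsilon_{j-1})$, which is even. The part to the left of $C_0$ contains at least $w$ sources or at least $w$ sinks, and so does the part to the right of $C_d$. There are $N$ sources and $N$ sinks in total, which gives 1).

If $\kappa_j<w$, the same count gives $\varepsilon_j=\varepsilon_{j-1}$ and shows that there are only $\kappa_j$ sinks between the two stretches. Hence some chain passes from one stretch to the other. Time increases along it, which gives 2). If $\kappa_j=0$, the chain through port $j$ is such a chain, which gives 3).
\end{proof}

Given $H$, $w$, and a port order $\pi$, put $K=\sum_iw_i+2b$. Let $G(H,w,\pi)$ be an $H$-merging of the walls $W(w_i,d_i,K)$ in which the $j$th edge of $\pi_i$ uses the $j$th port of wall $i$. Its signs are arbitrary.

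\begin{lemma}\label{lem_key}
There are integers $0\le r_i\le d_i$ and an $(r_1+1,\dots,r_m+1)$-monotone set $F$ such that $G=G(H,w,\pi)$ satisfies
\begin{align}\label{eq_key}
\zeta(G)\ge\sum_iw_i+b-|F|+\sum_i(w_i-1)r_i.
\end{align}
\end{lemma}
\begin{proof}
Take a weak schedule of $G$ with $\zeta(G)\le Z(G)\le\sum_iw_i+b$ chains. Cut each of the $b'$ bridges that lie on chains. This gives weak schedules of the walls, with $N_i$ chains in wall $i$, and
\[
\sum\nolimits_iN_i=\zeta(G)+b'\le K.
\]
Apply \textit{Lemma~\ref{lem_ports}} to each wall, so that each port receives a number $\kappa$. Call a port of wall $i$ a \textit{break} if $\kappa\ge w_i$, and let $r_i$ count these ports. Let $F$ consist of the bridges with $\kappa=0$ at both ports.

Every bridge outside $F$ has a port with $\kappa\ge1$. A cut bridge has two, since one of its ports has become a sink and the other a source. Each break of wall $i$ contributes at least $w_i-1$ more. By part 1) of the lemma,
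\[
\zeta(G)+b'\ge\sum_iw_i+(b-|F|)+b'+\sum_i(w_i-1)r_i,
\]
which is \eqref{eq_key}.

For $e\in F$, the closures of the intervals of its ports intersect. Let $\theta(e)$ be a common point. The breaks divide the other ports of wall $i$ into $r_i+1$ runs. By parts 2) and 3), $\theta$ is strictly monotone on the edges of $F$ in each run.
\end{proof}

\begin{theorem}\label{thm_exact}
For every pattern $H$,
\[
P_Z(H)=b-\varphi(H).
\]
If $H^\circ$ is a tree whose edges have multiplicities $b_1,\dots,b_{m-1}$ in $H$, then
\begin{align}\label{eq_tree}
P_Z(H)=\sum_{k=1}^{m-1}\Big(b_k-\big\lceil\sqrt{b_k}\,\big\rceil\Big).
\end{align}
For every $H$, the maximum is attained by a graph $G$ of maximum degree three that satisfies $\zeta(G)=Z(G)$ for all edge signs.
\end{theorem}
\begin{proof}
For the upper bound, take schedules of the components with the fewest chains. For each bridge at $G_i$, choose a time in the interval of its port, with all times distinct. These times define a port order. Take a monotone set $F$ with $|F|\ge\varphi(H)$ and its map $\theta$. Retime each $G_i$ so that the chosen time of each $e\in F$ at $i$ is sent to $\theta(e)$. All bridges in $F$ are then free.

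For the lower bound, let $\pi$ attain $\varphi(H)$, let all $w_i=b+1$, and consider $G=G(H,w,\pi)$. If some $r_i\ge1$ in \eqref{eq_key}, the last sum is at least $b\ge|F|$. Otherwise $F$ is monotone, and $|F|\le\varphi(H)$. In both cases,
\[
Z(G)\ge\zeta(G)\ge\sum\nolimits_iw_i+b-\varphi(H).
\]
The upper bound forces equality throughout.

Now let $H^\circ$ be a tree. Add the components one at a time so that each new one is adjacent to exactly one earlier component. \textit{Lemma~\ref{lem_merge}} gives the upper bound in \eqref{eq_tree}. For the lower bound, put $a=\lceil\sqrt{b_k}\,\rceil$. The first $b_k$ terms of
\[
a,\dots,1,\quad 2a,\dots,a+1,\quad\dots,\quad a^2,\dots,a^2-a+1
\]
have no monotone subsequence longer than $a$. Choose $\pi$ so that this sequence describes the relative order of the $k$th class of parallel edges at its two ends. A monotone set then contains at most $a$ edges of that class. Hence $\varphi(H)\le\sum_k\lceil\sqrt{b_k}\,\rceil$.
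\end{proof}

\begin{corollary}\label{cor_two}
If $G$ is obtained by joining $G_1$ and $G_2$ with $b\ge1$ bridges, then
\[
Z(G)\le Z(G_1)+Z(G_2)+b-\lceil\sqrt b\,\rceil.
\]
For every $b$, equality holds for some graph of maximum degree three.
\end{corollary}

Thus the one-bridge rule extends to two bridges if inputs may be relocated, and it does not extend to three.

\begin{remark}
A sym-pactus \cite{park22} is a sequence of paths and cycles in which consecutive members are joined by matchings. If $H^\circ$ is the path $1,\dots,m$, place the ports of wall $i$ towards wall $i-1$ in its first row, and those towards wall $i+1$ in its last row. The extremal graph is then a sym-pactus whose members are the rows of the walls.
\end{remark}

The extremal components above need many inputs on their own. By \textit{Lemma~\ref{lem_merge}}, components with few inputs are cheaper to merge. To show that this gain has the right order, we need a port order that is unfavorable for all numbers of breaks at once.

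\begin{lemma}\label{lem_random}
Every pattern has a port order such that, for all $q$, every $q$-monotone set satisfies $|F|\le28\sum_i\sqrt{q_id_i}$.
\end{lemma}
\begin{proof}
Choose the $\pi_i$ independently and uniformly at random. Fix $q$ and $F$, and let $n_i$ be the number of edges of $F$ at $i$. Fix also the lengths of the runs and the direction of monotonicity on each. There are at most
\[
\prod_i\binom{n_i+q_i-1}{q_i-1}2^{q_i}\le4^{|F|}\prod_i4^{q_i}
\]
such choices. Let $\sigma_{e,i}$ be the length of the run that contains $e$ at $i$.

Condition on which edges fall in which runs. The orders within the runs are then uniformly distributed. Since $\sigma!\ge(\sigma/3)^\sigma$, the number of possible systems of such orders is at least
\[
9^{-|F|}\prod_{e=ij\in F}\sigma_{e,i}\sigma_{e,j}.
\]
If a system is induced by some $\theta$, record for each $e$ the number of edges with smaller $\theta$ in its run at $i$, plus the corresponding number at $j$. These numbers determine the system. Indeed, some edge has number zero, and any such edge has the smallest $\theta$ in both of its runs. We delete it, update the numbers, and repeat. Hence at most $\prod_e(\sigma_{e,i}+\sigma_{e,j})$ systems are induced by some $\theta$. The conditional probability that $\theta$ exists is therefore at most
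\begin{align}\label{eq_prob}
9^{|F|}\prod_{e=ij\in F}\Big(\frac1{\sigma_{e,i}}+\frac1{\sigma_{e,j}}\Big).
\end{align}

Expand this product. Each term assigns every edge of $F$ to one of its ends. Suppose that a set $T_i$ of $t_i$ edges is assigned to $i$. The positions of $T_i$ among the $n_i$ positions at $i$ form a uniformly random injection. There are at least $t_i!$ injections, and the reciprocal run lengths of the $n_i$ positions sum to at most $q_i$. Hence
\[
\mathbb E\prod_{e\in T_i}\frac1{\sigma_{e,i}}\le\frac{q_i^{t_i}}{t_i!},
\]
and these products are independent for different $i$.

Let $Y_q$ be the sum of $2^{|F|}$ over all $q$-monotone sets $F$. The sets $T_i$ determine $F$, and $2\cdot4\cdot9=72$. Taking expectations in \eqref{eq_prob} and summing gives
\begin{align*}
\mathbb EY_q&\le\prod_i4^{q_i}\sum_{t\ge0}\binom{d_i}{t}\frac{(72q_i)^t}{t!}\\
&\le\prod_i4^{q_i}\exp\big(17\sqrt{q_id_i}\big).
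\end{align*}
Here we used $\binom dt\le d^t/t!$ and $\sum_ty^{2t}/(t!)^2\le\exp(2y)$ for $y\ge0$. Consequently,
\[
\mathbb E\sum_q\frac{Y_q}{\prod_i8^{q_i}\exp(17\sqrt{q_id_i})}\le\sum_q\prod_i2^{-q_i}=1.
\]
Fix a port order for which the sum inside the expectation is at most one. For this order, every $q$-monotone set satisfies $|F|\le\sum_i(3q_i+25\sqrt{q_id_i})$. Replacing $q_i$ by $\min\{q_i,d_i\}$ does not change which sets are $q$-monotone, and the claim follows.
\end{proof}

\begin{theorem}\label{thm_tradeoff}
Let $H$ be a pattern, let $w_1,\dots,w_m$ be positive integers, and put $\Phi=\sum_i(\sqrt{d_i}+d_i/w_i)$. Then
\[
\frac{\Phi}{18}\le b-P_Z(H;w)\le400\,\Phi.
\]
\end{theorem}
\begin{proof}
Put $h_i(d)=\sqrt d+d/w_i$. If $G_i$ is attached to the earlier components by $d$ bridges, \textit{Lemma~\ref{lem_merge}} saves at least $\max\{\sqrt d,d/(8w_i)\}\ge h_i(d)/9$. Add the components in the order $1,\dots,m$, or in the opposite order. The two resulting values of $d$ for $G_i$ sum to $d_i$, and $h_i$ is subadditive. Hence one of the two orders saves at least $\Phi/18$.

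For the other inequality, take $\pi$ from \textit{Lemma~\ref{lem_random}} and apply \textit{Lemma~\ref{lem_key}}. Since $Z\ge\zeta$,
\[
b-P_Z(H;w)\le\sum_i\Big(28\sqrt{d_i}+28\sqrt{r_id_i}-(w_i-1)r_i\Big).
\]
If $w_i\ge2$, maximizing over $r_i\ge0$ bounds the last two terms together by $196d_i/(w_i-1)\le392d_i/w_i$. If $w_i=1$, they are at most $28d_i$ because $r_i\le d_i$.
\end{proof}

For two components with $w=\min\{w_1,w_2\}$, the guaranteed saving is thus of order $b/w$ when $w\le\sqrt b$, and of order $\sqrt b$ when $w\ge\sqrt b$. The theorem determines only the order of the saving. For small $w_i$, such as for paths and cycles, it gives no positive lower bound on the cost.

\section{Sign Controllable Graphs with Maximum Merging Cost}\label{sec_sc}
We now measure both the components and the merged graph by $\zeta$. Components can still be synchronized, but we may no longer reverse time.

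\begin{lemma}\label{lem_scupper}
For every pattern $H$,
\[
P_\zeta(H)\le b-\max\Big\{m-1,\ \frac14\sum\nolimits_i\sqrt{\delta_i}\Big\}.
\]
\end{lemma}
\begin{proof}
Take a minimum SC set of each component, with the steps from \textit{Lemma~\ref{lem_elim}}. Give a node $v$ the interval $(k,k')$, where $v\in X_k$ and $v\in R_{k'}$. Here $k=-\infty$ for an input, and $k'=\infty$ if $v$ lies in no $R_{k'}$. Apply any increasing homeomorphism to the times of each component. For each bridge whose two intervals are disjoint, add its later port to the inputs.

We claim that the resulting set is SC. Suppose that $x$ is an obstruction, and let $(R,X)$ be a step of earliest time $t$ such that $x$ is nonzero on $X$. Then $x$ vanishes at all nodes whose intervals start before $t$. These include $R$ and all neighbors of $R$ in the same component that lie outside $X$. A neighbor of $R$ across a bridge either starts before $t$ or has been made an input. Thus the restriction of $x$ to $X$ is balanced on $R$, although $R$ pins $X$. This proves the claim.

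It remains to make many bridges free by increasing homeomorphisms. Translating the components along a spanning tree of $H$ frees $m-1$ bridges.

For the other bound, select one bridge for each edge of $H^\circ$, and choose distinct times in the intervals of the ports of these bridges. For $A\subseteq\{1,\dots,m\}$, let $\delta_i^A$ be the number of neighbors of $i$ in $A$. Since $(\delta_i^A)^{1/2}\ge\delta_i^A/\sqrt{\delta_i}$, averaging over all $A$ gives a set with
\[
\sum_{i\notin A}\big(\delta_i^A\big)^{1/2}\ge\frac14\sum_i\sqrt{\delta_i}.
\]
Move the chosen times of the components in $A$ into disjoint windows, one per component, arranged by increasing or by decreasing index. For $i\notin A$, list its neighbors in $A$ in the order of the chosen times at $i$. In the first arrangement, a homeomorphism for $G_i$ frees the bridges of a longest increasing subsequence of this list. In the second, it frees those of a longest decreasing subsequence. The two lengths have mean at least $(\delta_i^A)^{1/2}$, so one of the arrangements suffices.
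\end{proof}

For the lower bound, put $p=4b$ and $K=10pm+2b$.

\begin{definition}
(One-way component) A valve has five nodes $y_1,\dots,y_5$ and ten nodes $z_T$, one for each triple $T\subseteq\{1,\dots,5\}$, with $z_T\sim y_a$ when $a\in T$.

The graph $D(d)$ consists of a wide wall $W(10p,0,K)$ on the left, $p$ valves in the middle, and a narrow wall $W(5p,d,K)$ on the right. Each $z_T$ of each valve is joined to its own node in the last column of the wide wall. Each $y_a$ is joined to its own node in the first column of the narrow wall. These connections are disjoint paths with $2K$ internal nodes each, and the internal nodes count as part of the valve. All edges are positive, and the ports are those of the narrow wall.
\end{definition}

\begin{lemma}\label{lem_D}
$\zeta(D(d))=10p$.
\end{lemma}
\begin{proof}
\textit{Lemmas~\ref{lem_elim}} and~\textit{\ref{lem_clean}}, applied to the wide wall, give the lower bound. Suppose that $x$ is an obstruction for the first column of the wide wall. Column by column and then along the paths, $x$ vanishes up to and including all $z_T$. Thus, in each valve, every triple of the $y_a$ is zero or carries both signs.

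If $x$ is positive at some $y_a$, then any two of the other four nodes include a negative one. Hence three of them are negative, which is impossible. A negative value is excluded in the same way. So $x$ vanishes at all $y_a$, and then along the remaining paths and on the narrow wall. This contradicts $x\ne0$.
\end{proof}

Let $G$ be an $H$-merging of the graphs $D(d_i)$ by positive bridges, with each port used once. Let $S$ be a minimum SC set of $G$. By \textit{Lemma~\ref{lem_scupper}}, $|S|\le10pm+b$. Fix the steps and the weak schedule given by \textit{Lemma~\ref{lem_elim}}. The next lemma shows that a valve cannot be passed backwards without loss.

\begin{lemma}\label{lem_valve}
If each of the five nodes $y_a$ of a valve is followed on its chain by a node $z_T$, then the valve contains a sink.
\end{lemma}
\begin{proof}
Suppose that it contains none. Consider a step with some $y_a\in R_k$. Its bipartite graph is connected and $|R_k|\le K$, so all its nodes are within distance $2K$ of $y_a$ and lie in the valve. Hence every node of $R_k$ is matched. The $R_k\times X_k$ pattern is therefore square, and it is nonsingular for all positive values of its nonzero entries.

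All nonzero terms of its determinant then have the same sign. Otherwise, either of two opposite terms could be made dominant, and the determinant would vanish in between (see also \cite{brualdi}). Consider the submatrix formed by the nodes $y_a\in R_k$ and their successors. Each nonzero term of its determinant extends, by the rest of the matching, to a term of the whole determinant. So this submatrix is also nonsingular for all positive values.

A node of $R_k$ has no neighbor in a later $X_{k'}$. Therefore the $5\times5$ pattern between $y_1,\dots,y_5$ and their successors is block triangular, with these submatrices as its diagonal blocks. It is thus nonsingular for all positive values.

However, some $z_T$ is not among the five successors. Give $y_a$ the value $1$ for $a\in T$, and $-1$ otherwise. Every triple other than $T$ carries both signs. So positive entries can be chosen, column by column, to make this vector a left null vector of the $5\times5$ matrix. This is a contradiction.
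\end{proof}

Cut all bridges that lie on chains. The resulting weak schedule of $D(d_i)$ has $N_i\le|S|+b\le K$ chains, and $N_i\ge10p$ by \textit{Lemma~\ref{lem_clean}}. We use the notation of \textit{Lemma~\ref{lem_ports}} for its narrow wall.

\begin{lemma}\label{lem_oneway}
If $N_i<10p+2b$, then all $\varepsilon_j=1$, all $\kappa_j<5p$, and $N_i\ge10p+\sum_j\kappa_j$.
\end{lemma}
\begin{proof}
Note that $N_i<15p$. Let $C_*$ be a clean stretch in the zone of the wide wall, and let $U$ be the part of $D(d_i)$ between $C_*$ and $C_0$. It contains all valves and no port.

Suppose that $C_0$ is crossed leftwards. If $C_*$ is crossed rightwards, then $U$ contains at least $15p$ sinks, which is impossible. So $C_*$ is crossed leftwards, and at least $10p$ sinks lie to its left. Let $n$ be the number of sinks in $U$. Of the $5p$ chains that enter $U$ from $C_0$, at least $5p-n$ reach $C_*$. Each of these passes from some $y_a$ to some $z_T$. Hence \textit{Lemma~\ref{lem_valve}} applies to at least $p-n$ valves, and $n\ge p-n$. This gives $N_i\ge10p+p/2=10p+2b$, a contradiction.

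Thus $\varepsilon_0=1$. There are at least $10p$ sources to the left of $C_0$: they lie to the left of $C_*$ if $C_*$ is crossed rightwards, and in $U$ otherwise. If some $\varepsilon_j=-1$, there would be $5p$ further sources to the right of $C_j$, which is impossible. So all $\varepsilon_j=1$, and exactly $\kappa_j$ sources lie between $C_{j-1}$ and $C_j$. Both remaining claims follow.
\end{proof}

\begin{theorem}\label{thm_sc}
For every pattern $H$,
\[
\frac14\sum_i\sqrt{\delta_i}\le b-P_\zeta(H)\le28\sum_i\sqrt{\delta_i}.
\]
If $H^\circ$ is a tree, then $P_\zeta(H)=b-(m-1)$. These statements remain true if all edges are positive and only positive Laplacians are admitted.
\end{theorem}
\begin{proof}
The upper bounds on $P_\zeta(H)$ are \textit{Lemma~\ref{lem_scupper}}. For the lower bounds, take a port order of $H^\circ$ from \textit{Lemma~\ref{lem_random}}. Replace each edge by its class of parallel edges in $H$, listed consecutively and in opposite orders at the two ends. Let $G$ be the merging of the $D(d_i)$ with this port order.

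If some $N_i\ge10p+2b$, then $|S|\ge\sum_iN_i-b\ge10pm+b$, which contradicts \textit{Lemma~\ref{lem_scupper}}. So \textit{Lemma~\ref{lem_oneway}} applies to every component. Let $F$ be the set of bridges with $\kappa=0$ at both ports. As in \textit{Lemma~\ref{lem_key}}, every other bridge has a port with $\kappa\ge1$, and every cut bridge has two. Hence
\[
\zeta(G)\ge10pm+b-|F|.
\]
Define $\theta$ on $F$ as in that lemma. By \textit{Lemmas~\ref{lem_ports}} and~\textit{\ref{lem_oneway}}, $\theta$ is now strictly \textit{increasing} along every $\pi_i$. Thus $F$ contains at most one edge of each parallel class, and its image in $H^\circ$ is monotone. It follows that $|F|\le28\sum_i\sqrt{\delta_i}$, and that $|F|\le m-1$ if $H^\circ$ is a tree. \textit{Lemma~\ref{lem_D}} now gives the bounds. All edges of $G$ are positive, so the last statement follows from \textit{Lemma~\ref{lem_obs}}.
\end{proof}

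\section{Examples}\label{sec_ex}
\subsection{Merging two paths}
Join the paths $u_1\cdots u_5$ and $v_1\cdots v_5$ by the bridges $u_1v_4$, $u_2v_5$, $u_3v_3$, $u_4v_1$, and $u_5v_2$. The sequence $4,5,3,1,2$ has the decreasing subsequence $4,3,1$. Following \textit{Lemma~\ref{lem_merge}}, we control the first path from $u_1$ and the second from $v_5$. The two remaining bridges are handled by inputs at $u_2$ and $u_5$. The other nodes then acquire dedicated nodes in the order $v_4,u_3,v_3,u_4,v_2,v_1$. So $2+5-3=4$ inputs suffice, as \textit{Corollary~\ref{cor_two}} guarantees.

It is essential that the components advance together. Algorithm~2 of \cite{park22} begins by making the first component, together with its bridge edges, SSC. For a ladder formed by two paths and $b$ bridges, this subgraph has $b$ leaves. A chain contains at most two leaves, so that step uses at least $b/2$ inputs. The whole ladder needs only two. Hence that algorithm does not return a minimum input set for every sym-pactus.

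\subsection{Comparison of the two notions}
For two components, \textit{Theorems~\ref{thm_exact}} and~\textit{\ref{thm_sc}} give the following worst-case costs.
\begin{center}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|cccccccccc}
$b$&1&2&3&4&5&6&7&8&9&10\\\hline
$P_Z$&0&0&1&2&2&3&4&5&6&6\\
$P_\zeta$&0&1&2&3&4&5&6&7&8&9
\end{tabular}
\end{center}
Although $\zeta\le Z$ for every graph, the worst-case merging cost is larger for $\zeta$ as soon as $b\ge2$.

The two savings can differ in order only when $H$ has parallel edges. For example, let each pair among $m$ components share exactly one bridge. \textit{Theorem~\ref{thm_tradeoff}}, with large $w_i$ for the upper bound, gives $b-P_Z(H)=\Theta(m^{3/2})$. \textit{Theorem~\ref{thm_sc}} gives $b-P_\zeta(H)=\Theta(m^{3/2})$ as well.

\section{Conclusion}\label{sec_conc}
Of $b$ bridges between two networks, exactly $\lceil\sqrt b\,\rceil$ are free in the worst case for strong sign controllability, and exactly one is free for sign controllability with negative self-loops. The difference arises because a zero forcing process can be run backwards, whereas a deduction from signs may not be reversible. Both values add up over tree arrangements of components, and for other patterns the savings are determined up to absolute constant factors. We have not determined the exact worst-case cost when the components are restricted to paths and cycles, or the optimal constants in \textit{Theorems~\ref{thm_tradeoff}} and~\textit{\ref{thm_sc}}.

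\end{document}
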